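\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ft}{\tilde f}
\newcommand{\gt}{\tilde g}
\newcommand{\gh}{\hat g}
\newcommand{\rin}{\rho_{\mathtt{in}}}
\newcommand{\rout}{\rho_{\mathtt{out}}}
\newcommand{\eapp}{\mathcal{E}_{\mathtt{app}}}
\newcommand{\eest}{\mathcal{E}_{\mathtt{est}}}
\newcommand{\eopt}{\mathcal{E}_{\mathtt{opt}}}
\newcommand{\emcm}{\mathcal{E}_{\mathtt{mcm}}}
\newcommand{\ehin}{\mathcal{E}_{\mathtt{hin}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Worst-Case Cost of the Two Optimization Tolerances in\\
Cross-Validation based Hyperparameter Selection}
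\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hold-out hyperparameter selection trains $L$ candidates on $m$ points to a
tolerance $\rin$, picks one using $\mu$ further points, and retrains it on all
$n=m+\mu$ points to a tolerance $\rout$. Ram, Gray, Samulowitz and Bramble
(2023) gave excess risk bounds that are additive in $\rin$, and proposed setting
$\rin$ to a small multiple of the validation noise. We determine how much the
procedure can lose to exact training on $m$ points with the best hyperparameter.
For bounded losses, classes of at most $e^d$ models and $\eps=\sqrt{d/n}$, the
worst-case expected loss has order exactly
\[
\sqrt{\log L/\mu}+\rin+\rout+
\min\bigl\{\eps,\ \sqrt{d\,\eps\,\rin}+(n/\mu)\,\rout\bigr\}
\]
when $\mu\le n/2$, $\rin\ge1/\mu$, $20\log n\le d\le n$ and
$\sqrt d\le L\le e^\mu$. Thus (1)~the inner tolerance obeys a square-root law,
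although nothing is assumed convex, and exact retraining does not undo its cost;
(2)~the outer tolerance is amplified linearly, with sharp factor
$1/(1-\sqrt{m/n})$. Already with two candidates, the proposed choice of $\rin$
can cost order $\sqrt d$ times the validation noise. We also obtain the
worst-case order of the optimization risk of Bottou and Bousquet for every
tolerance of at least $1/n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A learned model falls short of the Bayes predictor because its class is limited,
its sample is finite, and its empirical risk minimization (ERM) is stopped
early. \citet{bottou2008} made the last of these a separate term of the excess
risk, the \emph{optimization risk}. They argued that the optimization tolerance
need not be much smaller than the statistical error.

When the class is itself chosen from data, optimization happens twice. Each
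candidate hyperparameter (HP) is trained on part of the sample to a tolerance
$\rin$. The winner on the held-out part is then retrained on everything to a
tolerance $\rout$. \citet{ram2023} analyzed this form of hyperparameter
optimization (HPO). Their bounds contain Rademacher complexities, sampling terms,
and an additive $\rin$. Balancing the last two leads to their Heuristic~3.2,
which makes $\rin$ about a tenth of the sampling terms. They suggest a much
smaller $\rout$ where possible, since retraining is done only once.

A tolerance that barely changes an upper bound can still change the risk a great
deal, because the change may hide inside the Rademacher term. To see what a
tolerance costs, one must compare with the risk that exact training actually
attains.

\paragraph{Our contributions.}
We make this comparison, with matching upper and lower bounds
(Theorem~\ref{thm:main}). Let every class have at most $e^d$ models, let $\mu$ of
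the $n$ points be held out, and put $m=n-\mu$ and $\eps=\sqrt{d/n}$.
\begin{tcolorbox}
\textsf{[Q1]} \emph{How much risk can the inner tolerance add, and does accurate
retraining remove it?}
\end{tcolorbox}
\noindent
For $\rin\ge1/n$, the worst-case optimization risk has order
$\rin+\min\{\eps,\sqrt{d\eps\rin}\}$. It reaches the uniform convergence rate
$\sqrt{d/n}$ when the tolerance is only $1/\sqrt{nd}$. Selection can make the
loss permanent, by picking a class that contains no better model
(Theorem~\ref{thm:in}).
\begin{tcolorbox}
\textsf{[Q2]} \emph{How much worse than the validated model can an approximately
retrained model be?}
\end{tcolorbox}
\noindent
The leading term is $(\rout+r\rin)/(1-r)$ with $r=\sqrt{m/n}$. It does not
involve $d$, and its constant is exact (Theorem~\ref{thm:out}).

\paragraph{Practical motivations.}
An automated system must set its tolerances without knowing the distribution, so
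it matters which settings are safe for all distributions. Suppose a fixed
fraction of the data is held out and the goal is to match the best exactly
trained candidate up to validation noise. In the regime of
Corollary~\ref{cor:budget}, $\rout$ may be as large as that noise, whereas $\rin$
must be smaller by a factor of $d^{3/2}/\sqrt{\log L}$. This reverses the usual
ordering of the two tolerances.

\paragraph{Outline.}
\S\ref{sec:setup} defines the quantity we bound. \S\ref{sec:bounds} states the
results and their consequences. \S\ref{sec:related} discusses earlier work, and
\S\ref{sec:conc} lists what remains open. Proofs are in
Appendix~\ref{app:proofs}.

\section{Decomposing the excess risk}\label{sec:setup}
Let $z_i=(x_i,y_i)$, $i\le n$, be independent samples from $P$, and write
$\ell_f(z)=\ell(y,f(x))\in[0,1]$ for the loss of a model $f$. Its true risk is
$E(f)=\int\ell_f\,dP$, and its empirical risk on the first $k$ points is
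$E_k(f)$. The first $m$ points form the training set. The other $\mu=n-m$ form
the validation set, with empirical risk $E^v_\mu$. Throughout,
$1\le\mu\le n/2$, $1\le d\le n$ and $\rin,\rout\in[0,1]$. Logarithms are natural.
The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute
constants.

There are $L$ classes $\F_\lambda$, each with $|\F_\lambda|\le e^d$. We call
$f\in\F$ a \emph{$\rho$-minimizer} of $E_k$ if $E_k(f)\le\inf_\F E_k+\rho$. The
procedure of \citet{ram2023} has three steps.
\begin{enumerate}
\item For each $\lambda$, use the training set alone to choose a $\rin$-minimizer
$\gt_{m,\lambda}$ of $E_m$ in $\F_\lambda$.
\item Select $\hat\lambda\in\arg\min_\lambda E^v_\mu(\gt_{m,\lambda})$.
\item Output a $\rout$-minimizer $\ft_{n,\hat\lambda}$ of $E_n$ in
$\F_{\hat\lambda}$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Notation.}
\begin{tabular}{cl}
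\toprule
Symbol & Meaning\\
\midrule
$m,\ \mu,\ n$ & Training, validation and total sample sizes\\
$L,\ d$ & Number of classes; bound on the log-cardinality of each\\
$\eps=\sqrt{d/n}$ & Uniform convergence rate within a class\\
$\upsilon=\sqrt{\log L/\mu}$ & Validation noise\\
$\gh_{m,\lambda},\ \gt_{m,\lambda}$ & Exact minimizer and $\rin$-minimizer of $E_m$ in $\F_\lambda$\\
$\ft_{n,\lambda}$ & $\rout$-minimizer of $E_n$ in $\F_\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The overhead of the procedure}
Let $\gh_{m,\lambda}$ be an exact minimizer of $E_m$ in $\F_\lambda$, and let
$\bar\lambda$ minimize $\E E(\gh_{m,\lambda})$. Our oracle HP is thus
deterministic, whereas that of \citet{ram2023} depends on the sample. With
$f^\star$ the Bayes predictor, their decomposition reads
\begin{align*}
E(\ft_{n,\hat\lambda})-E(f^\star)
={}&\underbrace{E(\ft_{n,\hat\lambda})-E(\gt_{m,\hat\lambda})}_{-\ehin}
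+\underbrace{E(\gt_{m,\hat\lambda})-E(\gt_{m,\bar\lambda})}_{\emcm}\\
&+\underbrace{E(\gt_{m,\bar\lambda})-E(\gh_{m,\bar\lambda})}_{\eopt}
+\underbrace{E(\gh_{m,\bar\lambda})-E(f^\star)}_{\eest+\eapp}.
\end{align*}
Here $\ehin$ is the hold-in risk, $\emcm$ the model class mis-specification risk,
and $\eopt$ the optimization risk. The estimation and approximation risks
$\eest+\eapp$ would be paid even with the oracle HP and exact training. We call
the rest the \emph{overhead}, and study its worst case
\begin{equation}\label{eq:W}
W=\sup\ \E[\eopt+\emcm-\ehin]
=\sup\Bigl\{\E E(\ft_{n,\hat\lambda})-\min_\lambda\E E(\gh_{m,\lambda})\Bigr\}.
\end{equation}
The parameters $n,\mu,d,L,\rin,\rout$ are fixed. The supremum is over
distributions, losses, classes, and all rules for choosing the exact and
approximate minimizers above.

\begin{remark}
Finiteness is a convenience. Suppose each class has a subset of at most $e^d$
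models whose losses approximate every loss in the class uniformly within $1/n$.
Replacing a model by its approximation raises its tolerance and changes its risk
by at most $1/n$. Our upper bounds therefore persist, with a larger $C$. This
covers losses that are Lipschitz in $p$ bounded parameters, with $d=O(p\log n)$.
\end{remark}

\section{Bounding the overhead}\label{sec:bounds}
Uniform convergence, the method behind Theorems~3.1 and~3.2 of \citet{ram2023},
gives $W\lesssim\upsilon+\rin+\rout+\eps$, where $\upsilon=\sqrt{\log L/\mu}$.
Our main result shows how far this can be improved.

\begin{theorem}\label{thm:main}
Let $d\ge20\log n$ and $2\le L\le e^\mu$. Assume $\rin\ge1/\mu$ or
$d\le n^{1/3}$. Then
\begin{equation}\label{eq:main}
W\ \lesssim\ \upsilon+\rin+\rout+
\min\Bigl\{\eps,\ \sqrt{d\eps\rin}+\frac n\mu\,\rout\Bigr\}.
\end{equation}
If $L\ge\sqrt d$ or $L^2d\rin\ge\eps$, the reverse inequality $\gtrsim$ also
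holds. For the remaining $L$, it holds with $\sqrt{d\eps\rin}$ replaced by
$Ld\rin$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. All our examples use linear predictors
with at most two nonzero weights and the loss $|y-f(x)|/2$ on $[-1,1]$. They meet
the boundedness and Lipschitz conditions of \citet{ram2023}.

One consequence holds for every $L$ in the theorem. If $\upsilon=o(\eps)$, then
$W=o(\eps)$ if and only if $\rin=o(1/\sqrt{nd})$ and $\rout=o(\eps\mu/n)$. So
richer classes permit a looser outer tolerance but require a tighter inner one.
The next two theorems explain the difference. The first answers \textsf{Q1}.

\begin{theorem}\label{thm:in}
Let $d\ge20\log n$ and $\rin\ge1/n$.
\begin{enumerate}
\item[(a)] If $|\F|\le e^d$ and $f,g$ are $\rin$-minimizers of $E_m$ in $\F$, then
\[
\E|E(f)-E(g)|\le\rin+C\min\bigl\{\eps,\sqrt{d\eps\rin}\bigr\}.
\]
\item[(b)] For every $L\ge2$ there is an instance with nested classes
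$\F_0\supseteq\dots\supseteq\F_{L-1}$ in which
\[
\E\bigl[E(\gt_{m,0})-E(\gh_{m,0})\bigr]\ge
\tfrac1{320}\min\bigl\{\eps,\ \sqrt{d\eps\rin},\ Ld\rin\bigr\},
\]
and, for every sample, all models in $\F_{\hat\lambda}$ have risk at least
$E(\gt_{m,0})$.
\end{enumerate}
The worst-case expected optimization risk of a single class is therefore of order
$\rin+\min\{\eps,\sqrt{d\eps\rin}\}$.
\end{theorem}

The proofs are in Appendices~\ref{app:in} and~\ref{app:ex}. For (a), suppose two
near-minimizers had very different losses. A few fresh points would separate
them, and the better one would pull the minimal empirical risk down. This cannot
happen often, since the expected minimal empirical risk never decreases with the
sample size. For (b), the best of $e^{\Theta(d)}$ useless features shows a
spurious gain of order $\sqrt{d/n}$, but that gain fluctuates only on the scale
$1/\sqrt{nd}$. We build a staircase of models of increasing risk whose empirical
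risks nearly tie on this finer scale.

The second theorem answers \textsf{Q2}.

\begin{theorem}\label{thm:out}
Let $r=\sqrt{m/n}$ and $h=(\rout+r\rin)/(1-r)$.
\begin{enumerate}
\item[(a)] Let $|\F|\le e^d$ and $x\ge1$. With probability at least $1-12e^{-x}$,
every $\rin$-minimizer $\gt$ of $E_m$ and every $\rout$-minimizer $\ft$ of $E_n$
in $\F$ satisfy
\[
E(\ft)-E(\gt)\le h+C\sqrt{(x+d\eps)/\mu}.
\]
\item[(b)] Let $n\to\infty$ with $\mu/n$ tending to a positive limit. Suppose
$\rho=\rin+\rout$ satisfies $\rho\to0$ and $\rho\sqrt n\to\infty$. For each fixed
$\kappa\in(0,1/2)$ there are instances with $d=O(n\rho^2)$ in which
$E(\ft)-E(\gt)\ge(1-2\kappa)h$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:out} and~\ref{app:ex}. In the setting of
(b), the remainder in (a) is $O(n^{-1/2}+\rho^{3/2})=o(h)$ for fixed $x$, so the
constant in $h$ is exact. For held-out fractions $0.1$, $0.2$ and $0.3$, the
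factor $1/(1-r)$ is about $19.5$, $9.5$ and $6.1$.

\subsection{Consequences for data-driven heuristics}
\paragraph{The inner tolerance.}
Heuristic~3.2 of \citet{ram2023} has a scale parameter $\gamma$ and gives
$\rin\ge\gamma/\sqrt n$. Take $L=2$, $\mu\asymp n$ and
$\max\{\gamma^{-2},20\log n\}\le d\le n^{1/3}$. By Theorem~\ref{thm:main}, exact
optimization has overhead $O(n^{-1/2})$ on every instance. By
Theorem~\ref{thm:in}(b), the heuristic has overhead at least $\sqrt{d/n}/320$ on
some instance. Hence no fixed $\gamma$ makes it harmless in the worst case. The
expected optimization risk can even be exponentially larger, in $\sqrt d$, than
the expected estimation risk (Remark~\ref{rem:ratio}). This does not contradict
their theorems, whose Rademacher terms absorb the loss.

\paragraph{Whether to retrain.}
In Theorem~\ref{thm:in}(b), no model in the selected class recovers the loss. The
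lower bound thus survives $\rout=0$. It also survives any rule for choosing
between $\gt_{m,\hat\lambda}$ and $\ft_{n,\hat\lambda}$, including their
Heuristic~3.1.

\paragraph{Safe tolerances.}
The largest tolerances that cost no more than validation can be read off from
Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:budget}
Consider a sequence of parameters with $20\log n\le d\le n^{1/3}$,
$L\ge\sqrt d$ and $\upsilon=o(\eps)$. Then $W=O(\upsilon)$ if and only if
\[
\rin=O\Bigl(\frac{\sqrt n\,\log L}{\mu\,d^{3/2}}\Bigr)
\qquad\text{and}\qquad
\rout=O\Bigl(\frac{\sqrt{\mu\log L}}{n}\Bigr).
\]
\end{corollary}

The outer tolerance is cheaper because it is set against $\mu$ additional points.
If $\ft_{n,\lambda}$ is instead compared with exact ERM on the same $n$ points,
the square-root law of Theorem~\ref{thm:in} applies to $\rout$ too.

\section{Related work}\label{sec:related}
The two-tolerance procedure and the terms $\emcm$ and $\ehin$ come from
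\citet{ram2023}, who prove upper bounds only. The term $\eopt$ comes from
\citet{bottou2008}, who bound it jointly with the estimation risk. To our
knowledge, its own worst-case order had not been determined. The term $\upsilon$
in \eqref{eq:main} is the classical price of a hold-out \citep{boucheron2005}.

The closest predecessor of Theorem~\ref{thm:in}(a) is due to
\citet{caponnetto2006}. For a fixed Donsker class, they show that the
$L_2$-diameter of the set of $o(n^{-1/2})$-minimizers tends to zero in
probability. Under entropy and Koml\'os--Major--Tusn\'ady-type assumptions they
obtain a power rate, and deduce that the risks of near-minimizers approach each
other faster than $n^{-1/2}$. We follow their route from diameter to risk. Our
bound on the diameter, measured in standard deviation (Lemma~\ref{lem:diam}), is
non-asymptotic and needs neither assumption. The resulting risk bound is optimal.
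\citet{kur2023} prove stability of near-minimizers for squared loss over convex
classes. Square roots of the tolerance also arise under strong convexity
\citep[see, e.g.,][]{klochkov2021}, which we do not assume.

\citet{loog2019} show that more data can raise the expected risk of exact ERM.
\citet{mhammedi2021} modifies learners so that their risk is monotone with high
probability. Theorem~\ref{thm:out} concerns unmodified learners and quantifies
the part played by their tolerances.

We borrow three techniques. Lemma~\ref{lem:scale} uses a discrete form of the
forward--backward martingale decomposition of \citet{lyons1988}. It also uses
log-sum-exp smoothing, as in \citet{cck2013}. Our examples exploit the small
fluctuations of a maximum of independent variables, a basic case of
superconcentration \citep{chatterjee2014}.

\section{Conclusions}\label{sec:conc}
The two tolerances of hold-out HPO have different worst-case prices. The inner
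one follows a complexity-dependent square-root law that retraining does not undo
(\textsf{Q1}). The outer one is amplified by a factor that depends only on the
split (\textsf{Q2}).

Our bounds on $W$ need not match in two ranges. One is
$L<\min\{\sqrt d,\sqrt{\eps/(d\rin)}\}$. The other is $\rin<1/\mu$ with
$d>n^{1/3}$, where monotonicity still gives the upper bound at $\rin=1/\mu$. The
lower bounds use real-valued losses and unfavorable choices within the tolerance.
Particular optimizers, or the zero-one loss, may admit better guarantees.

\begin{thebibliography}{99}
\bibitem[Bottou and Bousquet(2008)]{bottou2008}
L.~Bottou and O.~Bousquet. The tradeoffs of large scale learning.
In \emph{Advances in Neural Information Processing Systems}, pages 161--168, 2008.

\bibitem[Boucheron et~al.(2005)]{boucheron2005}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of
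some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Caponnetto and Rakhlin(2006)]{caponnetto2006}
A.~Caponnetto and A.~Rakhlin. Stability properties of empirical risk minimization
over Donsker classes. \emph{Journal of Machine Learning Research}, 7:2565--2583,
2006.

\bibitem[Chatterjee(2014)]{chatterjee2014}
S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[Chernozhukov et~al.(2013)]{cck2013}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and
multiplier bootstrap for maxima of sums of high-dimensional random vectors.
\emph{Annals of Statistics}, 41(6):2786--2819, 2013.

\bibitem[Klochkov and Zhivotovskiy(2021)]{klochkov2021}
Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with
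convergence rate $O(1/n)$. arXiv:2103.12024, 2021.

\bibitem[Kur et~al.(2023)]{kur2023}
G.~Kur, E.~Putterman, and A.~Rakhlin. On the variance, admissibility, and
stability of empirical risk minimization. arXiv:2305.18508, 2023.

\bibitem[Loog et~al.(2019)]{loog2019}
M.~Loog, T.~Viering, and A.~Mey. Minimizers of the empirical risk and risk
monotonicity. arXiv:1907.05476, 2019.

\bibitem[Lyons and Zheng(1988)]{lyons1988}
T.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a
Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271,
1988.

\bibitem[Mhammedi(2021)]{mhammedi2021}
Z.~Mhammedi. Risk-monotonicity in statistical learning. In \emph{Advances in
Neural Information Processing Systems}, 2021. arXiv:2011.14126.

\bibitem[Ram et~al.(2023)]{ram2023}
P.~Ram, A.~G. Gray, H.~C. Samulowitz, and G.~Bramble. Toward theoretical guidance
for two common questions in practical cross-validation based hyperparameter
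selection. arXiv:2301.05131, 2023.
\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app:proofs}
We use the following standard facts. For the concentration inequalities, see for
example \citet{blm2013}.
\begin{description}
\item[Hoeffding.] Centered partial sums $S_k$ of i.i.d.\ $[0,1]$ variables satisfy
$\Prob(\max_{k\le n}|S_k|\ge s)\le2e^{-2s^2/n}$. The expected maximum of $N$
variables of the form $S_n/n$ is at most $\sqrt{\log N/(2n)}$.
\item[Bernstein.] The mean of $m$ i.i.d.\ centered variables, bounded by $2$ and
with variance $\sigma^2$, exceeds $\sigma\sqrt{2x/m}+2x/(3m)$ with probability at
most $e^{-x}$.
\item[Azuma.] A sum of $\mu$ martingale differences in $[-s,s]$ exceeds
$s\sqrt{2\mu x}$ in absolute value with probability at most $2e^{-x}$.
\item[Binomial estimates.] Let $\bar\zeta_k$ be the mean of $k$ independent
uniform signs.
(B1)~$\Prob(\bar\zeta_k=v)\ge e^{-kv^2}/(k+1)$ for every attainable $v$.
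(B2)~There is an absolute $c_0\in(0,1)$ with
$\Prob(\bar\zeta_k\ge v)\ge c_0e^{-kv^2/c_0}$ for $v\in[0,1]$.
(B3)~$\log\Prob(\bar\zeta_k\ge v)\sim-kv^2/2$ when $v\to0^+$ and $kv^2\to\infty$.
\end{description}
Since $n\ge2$, the condition $20\log n\le d\le n$ forces $n\ge90$ and $d\ge89$.

\subsection{Proof of Theorem~\ref{thm:in}(a)}\label{app:in}
Write $\sigma(f,g)^2=\operatorname{Var}_{z\sim P}(\ell_f(z)-\ell_g(z))\le1$.

\begin{lemma}\label{lem:diam}
Let $\F$ be countable, and let $G\ge m^{-1/2}$ satisfy
$\E\sup_{\F}(E-E_m)\le G$. If $f,g$ are $\rho$-minimizers of $E_m$, then
$\E\,\sigma(f,g)\le32\sqrt{(1+m\rho)G}$.
\end{lemma}

\begin{proof}
Put $t=m\rho$. We may assume $(1+t)G\le1$, so that
$1\le(1+t)/G\le G^{-2}\le m$. Then $k=\lceil(1+t)/G\rceil$ satisfies $k\le m$ and
$kG\le2(1+t)$.

Let $\phi_j=\E\inf_\F E_j$. An empirical risk on $m+k$ points is the average of
the empirical risks on its $m$-point subsets, so $\phi_{m+k}\ge\phi_m$. Add $k$
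fresh points to the training set, and let $T_f,T_g$ be the total losses of $f,g$
on them. The infimum of the total loss on the enlarged set is at most
$m\inf_\F E_m+t+\min\{T_f,T_g\}$. With $T=T_f-T_g$, this gives
\[
(m+k)\phi_m\le m\phi_m+t+\tfrac12\E(T_f+T_g)-\tfrac12\E|T|.
\]
Also $\E T_f=k\,\E E(f)\le k(\phi_m+\rho+G)$, and likewise for $g$. Hence
\begin{equation}\label{eq:T}
\E|T|\le2(t+k\rho+kG)\le8t+4.
\end{equation}

Let $\E'$ denote expectation over the fresh points only. Put $X=T-\E'T$ and
$v=\E'X^2=k\sigma(f,g)^2$. The centered summands are bounded by $2$, so
$\E'X^4\le3v^2+4v$. If $v\ge4$, H\"older's inequality gives
\[
2\E'|T|\ge\E'|X|\ge v^{3/2}/(\E'X^4)^{1/2}\ge\sqrt v/2.
\]
In all cases, therefore, $\sqrt k\,\sigma(f,g)\le2+4\E'|T|$. By \eqref{eq:T},
$\E\sigma(f,g)\le32(1+t)/\sqrt k$. The choice of $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}(a)]
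Apply Bernstein's inequality with $x=3d$ to every ordered pair of models, and use
$m\ge n/2$. Outside an event of probability $e^{-d}\le\eps^2$, all $f,g\in\F$
satisfy
\[
|E(f)-E(g)|\le|E_m(f)-E_m(g)|+4\eps\,\sigma(f,g)+4\eps^2.
\]
For $\rin$-minimizers we obtain
$\E|E(f)-E(g)|\le\rin+4\eps\,\E\sigma(f,g)+5\eps^2$.

By Hoeffding's inequality, Lemma~\ref{lem:diam} applies with $G=\eps$. Since
$n\rin\ge1$ and $n\eps^2=d$, it gives
$\eps\,\E\sigma(f,g)\lesssim\min\{\eps,\sqrt{d\eps\rin}\}$. This minimum is at
least $\eps^{3/2}\ge\eps^2$, so it also absorbs the last term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:out}(a)}\label{app:out}
Define vectors in $\mathbb R^\F$ by $\xi_i(f)=\ell_f(z_i)-E(f)$ and
$\nu_k=k^{-1/2}\sum_{i\le k}\xi_i$. The next lemma says that a minimum of this
normalized process moves little between $k=m$ and $k=n$.

\begin{lemma}\label{lem:scale}
Let $|\F|\le e^d$, fix $a\in\mathbb R^\F$, and let $x\ge1$. With probability at
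least $1-6e^{-x}$,
\[
\bigl|\min_\F(a+\nu_n)-\min_\F(a+\nu_m)\bigr|\le C\sqrt{\mu(x+d\eps)/n}.
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} For $b>0$ let $\Phi(v)=-b^{-1}\log\sum_fe^{-b(a_f+v_f)}$. Then
\[
\min(a+v)-d/b\le\Phi(v)\le\min(a+v),
\]
and $\nabla\Phi(v)$ is a probability vector. Put $\pi_k=\nabla\Phi(\nu_k)$,
$q_k=\langle\pi_k,\nu_k\rangle$ and $Q=\max_{m\le k\le n}\|\nu_k\|_\infty$, so
that $|q_k|\le Q$. Sums over $k$ below run from $m$ to $n-1$.

\emph{Two martingales.} Let $\Delta_k=\nu_{k+1}-\nu_k$ and
$\bar\xi_k=k^{-1}\sum_{i\le k}\xi_i$. Let $\alpha_k=1-\sqrt{k/(k+1)}$, which is
decreasing in $k$ and at most $1/(2k)$. Direct calculation gives
\begin{equation}\label{eq:fb}
\Delta_k=\frac{\xi_{k+1}}{\sqrt{k+1}}-\alpha_k\nu_k
=\frac{\xi_{k+1}-\bar\xi_{k+1}}{\sqrt k}+\alpha_k\nu_{k+1}.
\end{equation}
As $\|\nu_k\|_\infty\le\sqrt k$, we have $\|\Delta_k\|_\infty\le2/\sqrt m$. Define
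\[
M=\sum_k\frac{\langle\pi_k,\xi_{k+1}\rangle}{\sqrt{k+1}},\qquad
M^*=\sum_k\frac{\langle\pi_{k+1},\xi_{k+1}-\bar\xi_{k+1}\rangle}{\sqrt k}.
\]
The terms of $M$ are martingale differences. For $M^*$, use the decreasing
$\sigma$-fields $\mathcal G_k$ generated by $\nu_k,z_{k+1},\dots,z_n$. Its $k$th
term is $\mathcal G_k$-measurable. By exchangeability,
$\E[\xi_{k+1}\mid\mathcal G_{k+1}]=\bar\xi_{k+1}$, so that term has mean zero
given $\mathcal G_{k+1}$. Thus the terms of $M^*$ are martingale differences in
reverse order. All terms of both sums are bounded by $1/\sqrt m$. By the Azuma and
Hoeffding inequalities, with probability at least $1-6e^{-x}$,
\begin{equation}\label{eq:event}
|M|,\,|M^*|\le\sqrt{2\mu x/m},\qquad Q\le Q_0:=\sqrt{d+x}.
\end{equation}

Let $A=\sum_k\langle\pi_k,\Delta_k\rangle$ and
$A^*=\sum_k\langle\pi_{k+1},\Delta_k\rangle$. By \eqref{eq:fb},
\[
A=M-\sum_k\alpha_kq_k,\qquad A^*=M^*+\sum_k\alpha_kq_{k+1}.
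\]
Summation by parts gives $|\sum_k\alpha_k(q_{k+1}-q_k)|\le2\alpha_mQ$. Hence
\begin{equation}\label{eq:AA}
|A+A^*|\le|M|+|M^*|+Q/m,\qquad A-A^*\le|M|+|M^*|+\mu Q/m.
\end{equation}

\emph{The trapezoid rule.} Let $\varphi(s)=\Phi(\nu_k+s\Delta_k)$. Under the
probability vector $\nabla\Phi(\nu_k+s\Delta_k)$, the coordinates of $\Delta_k$
have variance $-\varphi''(s)/b$ and third central moment $\varphi'''(s)/b^2$.
Therefore $|\varphi'''|\le2b\|\Delta_k\|_\infty(-\varphi'')$. Consider the error
\[
\varphi(1)-\varphi(0)-\tfrac12\bigl(\varphi'(0)+\varphi'(1)\bigr)
=-\tfrac12\int_0^1s(1-s)\varphi'''(s)\,ds.
\]
Its absolute value is at most $\frac{b}{2\sqrt m}(\varphi'(0)-\varphi'(1))$. By
concavity, it is also at most $\frac12(\varphi'(0)-\varphi'(1))$. Summing over $k$
gives
\[
\bigl|\Phi(\nu_n)-\Phi(\nu_m)-\tfrac12(A+A^*)\bigr|
\le\tfrac12\min\{1,b/\sqrt m\}\,(A-A^*).
\]
By \eqref{eq:AA}, on the event \eqref{eq:event} the quantity in the lemma is at
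most
\[
2\sqrt{\frac{2\mu x}m}+\frac{Q_0}{2m}+\frac{b\mu Q_0}{2m^{3/2}}+\frac db.
\]
The second term is at most $\sqrt{2x/n}$. Choose the deterministic $b$ that makes
the last two terms equal. Their sum is then $\sqrt{(2\mu/m)\,dQ_0/\sqrt m}$.
Finally,
\[
dQ_0/\sqrt m\le\sqrt2\bigl(d\eps+\sqrt{x\,d\eps^2}\bigr)\lesssim x+d\eps.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}(a)]
Let $\Psi_k(s)=\min_\F(sE+\nu_k)$, and note that
$\sqrt k\,E_k=\sqrt k\,E+\nu_k$. By the definitions,
\begin{align*}
\sqrt n\,E(\ft)+\nu_n(\ft)&\le\Psi_n(\sqrt n)+\sqrt n\,\rout,&
\sqrt m\,E(\ft)+\nu_n(\ft)&\ge\Psi_n(\sqrt m),\\
\sqrt m\,E(\gt)+\nu_m(\gt)&\le\Psi_m(\sqrt m)+\sqrt m\,\rin,&
\sqrt n\,E(\gt)+\nu_m(\gt)&\ge\Psi_m(\sqrt n).
\end{align*}
Add the two inequalities on the left and subtract the two on the right. The terms
$\nu_n(\ft)$ and $\nu_m(\gt)$ cancel, leaving
\[
(\sqrt n-\sqrt m)\bigl(E(\ft)-E(\gt)\bigr)\le\sqrt n\,\rout+\sqrt m\,\rin
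+\sum_{s\in\{\sqrt m,\sqrt n\}}|\Psi_n(s)-\Psi_m(s)|.
\]
Apply Lemma~\ref{lem:scale} with $a=sE$ for both values of $s$. Then divide by
$\sqrt n-\sqrt m=\sqrt n(1-r)\ge\mu/(2\sqrt n)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:in}(b) and~\ref{thm:out}(b)}\label{app:ex}
All examples use one family. The label $y$ is a uniform sign. The features are
$x^{(0)}=y$ and $N$ further independent uniform signs $x^{(1)},\dots,x^{(N)}$.
For $1\le j\le N$, $\theta\in[0,1]$ and $c\in[0,2]$, let
\[
f_{j,\theta,c}(x)=\tfrac12\bigl((1-c)x^{(0)}+\theta x^{(j)}\bigr)\in[-1,1].
\]
The variables $\zeta_j=yx^{(j)}$ are independent uniform signs. Under the loss
$|y-f(x)|/2$,
\[
\ell_{f_{j,\theta,c}}=\tfrac14(1+c-\theta\zeta_j),\qquad
E(f_{j,\theta,c})=\tfrac14(1+c).
\]
We write $f_c$ for the model with $\theta=0$, whose loss is constant. Let $U_k$ be
the largest, over $j$, of the means of $\zeta_j$ on the first $k$ points. Then
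$\min_jE_k(f_{j,\theta,c})=\frac14(1+c-\theta U_k)$.

\begin{lemma}\label{lem:window}
Let $d\ge20\log n$ and $\sqrt{8/m}\le\eta\le\eps/2$, and put
$w=4/(m\eta)\le\eta/2$. There is $N\le e^d/(2n)$ such that, for all integers
$s\ge1$,
\[
\Prob(U_m\ge\eta)\ge0.63,\qquad
\Prob(U_m\ge\eta+sw)\le\tfrac32e^{-2s}\le0.21.
\]
The value $\eta=\eps/2$ is always allowed.
\end{lemma}

\begin{proof}
Let $B\sim\mathrm{Bin}(m,1/2)$, $k_0=\lceil m(1+\eta)/2\rceil$ and
$p=\Prob(B\ge k_0)\in(0,1/2]$. Take $N=\lceil1/p\rceil$, so that $1\le Np\le3/2$.
Then $\Prob(U_m\ge\eta)=1-(1-p)^N\ge1-e^{-1}$.

For $k_0\le k\le m$,
\[
\frac{\Prob(B=k+1)}{\Prob(B=k)}=\frac{m-k}{k+1}\le\frac{1-\eta}{1+\eta}
\le e^{-2\eta}.
\]
With $J=\lceil1/\eta\rceil\le2/\eta$, this gives
$\Prob(B\ge k_0+sJ)\le e^{-2s}p$. The event $U_m\ge\eta+sw$ requires one of the
$N$ binomial counts to reach $k_0+sJ$. A union bound proves the second claim.

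By (B1), $p\ge e^{-m(\eta+2/m)^2}/(m+1)\ge e^{-d/4-3}/n$. Hence
$2nN\le3n/p\le n^3e^{d/4}\le e^d$. Finally, $m(\eps/2)^2\ge d/8\ge8$, so
$\eta=\eps/2$ is allowed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}(b)]
\emph{The staircase.} Apply Lemma~\ref{lem:window} with $\eta=\eps/2$, so that
$w\le16/(n\eps)$. Put
\[
\tau=n\eps\rin,\qquad K=\min\{L-1,\lceil\tau^{-1/2}\rceil\},\qquad
D=\max\{K,\lceil w/(4K\rin)\rceil\}.
\]
Split $[\eta,\eta+w)$ into $D$ equal intervals, each closed on the left and open
on the right. Their length is at most $4K\rin$. Mark the $K$ intervals most likely
to contain $U_m$, and let $u_1<\dots<u_K$ be their right endpoints. Then $U_m$
lies in a marked interval with probability at least $0.42K/D$.

For $0\le i\le K$, \emph{level $i$} consists of the models $f_{j,i/K,c_i}$,
$j\le N$, where $c_i=(u_1+\dots+u_i)/K\le3/4$. The risk increases by at least
$\eps/(8K)$ from each level to the next. Let $\F_0$ be the union of all levels.
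Since $\tau\ge n^{-1/2}$, we have $K\le n$ and $|\F_0|\le2nN\le e^d$. The least
training risk in level $i$ is
\[
\frac14+\frac1{4K}\sum_{l=1}^i(u_l-U_m).
\]

Let $I$ be the highest level that contains a $\rin$-minimizer of $E_m$ in $\F_0$,
and let $\gt_{m,0}$ be such a model. Its risk is never below that of an exact
minimizer. If $U_m$ lies in the $i$th marked interval, then level $i-1$ contains
an exact minimizer and no higher level does. Level $i$ is suboptimal by
$(u_i-U_m)/(4K)\le\rin$, so $I\ge i$. Therefore
\[
\E\bigl[E(\gt_{m,0})-E(\gh_{m,0})\bigr]\ge\frac{0.42K}D\cdot\frac\eps{8K}
\ge\frac\eps{20D}.
\]
Using $\lceil v\rceil\le\max\{1,2v\}$ and $L-1\ge L/2$, we get
\[
1/D\ge\min\{1/K,\ K\tau/8\}\ge\tfrac1{16}\min\{1,\sqrt\tau,L\tau\}.
\]
Since $\eps\sqrt\tau=\sqrt{d\eps\rin}$ and $\eps\tau=d\rin$, this is the stated
bound.

\emph{Selection.} Let $\F_\lambda$ consist of the levels $i\ge\min\{\lambda,K\}$.
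For $\lambda\le I$, the model $\gt_{m,0}$ lies in $\F_\lambda$ and is a
$\rin$-minimizer there, so we set $\gt_{m,\lambda}=\gt_{m,0}$. For other
$\lambda$, take any exact minimizer. Break validation ties toward the largest
index, that is, toward the smallest class. Whatever the validation data,
$\hat\lambda\ge I$. Every model in $\F_{\hat\lambda}$ then has level at least $I$,
as claimed. (The tie rule is inessential. Adding $(L-\lambda)\iota$ to $c$
throughout $\F_\lambda$, with $\iota>0$ arbitrarily small, makes these comparisons
strict at the expense of exact nesting.)

For the last sentence of the theorem, use $\F_0$ with $L$ large. The additive term
$\rin$ is attained, up to a factor $4$, by the class $\{f_0,f_{\rin}\}$.
\end{proof}

\begin{remark}\label{rem:ratio}
For $\rin\le1/4$, take instead $K=1$ and $u_1=\eta+4\rin$. Then $I=1$ whenever
$U_m\ge\eta$, which has probability at least $0.63$. Since $4\rin/w\ge\tau/4$, an
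exact minimizer lies in level $1$ with probability at most
$\frac32e^{-2\lfloor\tau/4\rfloor}$. Level $0$ minimizes the true risk. If
$\rin\ge\gamma/\sqrt n$, then $\tau\ge\gamma\sqrt d$. As $d$ grows, the expected
optimization risk in $\F_0$ is then at least $e^{\Omega(\gamma\sqrt d)}$ times the
expected estimation risk.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:out}(b)]
Put
\[
u=\frac{4(1-\kappa)\rho}{1-r},\qquad N=\lceil e^{mu^2/2}\rceil,\qquad
c=ru+4\rout-2\kappa\rho.
\]
For large $n$ we have $c\in[0,2]$. Let $\F=\{f_0\}\cup\{f_{j,1,c}:j\le N\}$, so
that $\log|\F|=O(n\rho^2)$. We have $\log N\sim mu^2/2=n(ru)^2/2\to\infty$. By
(B3) and independence of the features, $U_m=u+o_P(\rho)$ and $U_n=ru+o_P(\rho)$.
Hence
\[
U_m-c=4\rin-2\kappa\rho+o_P(\rho),\qquad c-U_n=4\rout-2\kappa\rho+o_P(\rho).
\]
The model $f_0$ is suboptimal for $E_m$ by $(U_m-c)_+/4$. The best $f_{j,1,c}$ is
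suboptimal for $E_n$ by $(c-U_n)_+/4$. With probability tending to one, they are
valid choices of $\gt$ and $\ft$ respectively, and we choose each whenever it is
valid. Since $h=\rout+r\rho/(1-r)\ge\rho$, their risks differ by
\[
\frac c4=h-\kappa\Bigl(\frac{r\rho}{1-r}+\frac\rho2\Bigr)\ge(1-2\kappa)h.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Upper bound]
We bound the three terms of \eqref{eq:W}. First,
\[
E(\gt_{m,\hat\lambda})\le E^v_\mu(\gt_{m,\bar\lambda})
+\max_\lambda(E-E^v_\mu)(\gt_{m,\lambda}).
\]
Hoeffding's inequality, conditionally on the training set, gives
$\E\emcm\le\upsilon$.

Second, Theorem~\ref{thm:in}(a) bounds $\E\eopt$ when $\rin\ge1/n$. Otherwise our
assumption gives $d\le n^{1/3}$, that is, $d\eps\le1$. The same theorem at
tolerance $1/n$ then gives $\E\eopt\lesssim n^{-1/2}\lesssim\upsilon$.

Third, $E_n(\ft_{n,\hat\lambda})\le E_n(\gt_{m,\hat\lambda})+\rout$. Hoeffding's
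inequality over the union of the classes gives
\[
\E[-\ehin]\le\rout+\sqrt{2(d+\log L)/n}\lesssim\rout+\eps+\upsilon.
\]
If $\mu\le n/d$, then $\eps\lesssim\upsilon$ and we are done. So assume
$n/\mu<d$. Apply Theorem~\ref{thm:out}(a) to all $L$ classes, take a union bound
and integrate the tail. As $1/(1-r)\le2n/\mu$, this yields a second bound on
$\E[-\ehin]$. Together the two bounds give
\[
\E[-\ehin]\lesssim\upsilon+\rout+
\min\Bigl\{\eps,\ \frac n\mu\rout+d\rin+\sqrt{d\eps/\mu}\Bigr\}.
\]
The map $v\mapsto\min\{\eps,v\}$ is subadditive, and
$\min\{\eps,d\rin\}\le\min\{\eps,\sqrt{d\eps\rin}\}$. The term $\sqrt{d\eps/\mu}$
is at most $\sqrt{d\eps\rin}$ if $\rin\ge1/\mu$, and at most $\mu^{-1/2}$ if
$d\le n^{1/3}$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Lower bound]
It suffices to give one instance for each term. Classes are repeated when fewer
than $L$ are needed.

\emph{The term $\upsilon$.} Let $v=\sqrt{c_0}\,\upsilon\le1$. Take the singleton
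classes $\{f_0\}$ and $\{f_{j,1,v/2}\}$ for $1\le j<L$. By (B2), some $\zeta_j$
has validation mean at least $v$ with probability at least
$1-(1-c_0/L)^{L-1}\ge1-e^{-c_0/2}$. In that case $f_0$ is not selected and $v/8$
is lost. So $W\gtrsim\upsilon$.

\emph{The terms $\rin$ and $\rout$.} Take the classes $\{f_0,f_{2\rin}\}$ and
$\{f_{\rin}\}$, and let inner training return $f_{2\rin}$ in the first. This gives
$W\ge\rin/4$. The single class $\{f_0,f_{\rout}\}$, with retraining returning
$f_{\rout}$, gives $W\ge\rout/4$.

\emph{The term $\min\{\eps,n\rout/\mu\}$.} Let $\eta=\min\{\eps/2,n\rout/\mu\}$.
If $\mu\eta^2<8$, then $\eta\lesssim\upsilon\lesssim W$. Otherwise
Lemma~\ref{lem:window} applies, and $w\le8/(n\eta)\le\mu\eta/n$. Take the single
class $\{f_0\}\cup\{f_{j,1,c}:j\le N\}$ with $c=\eta+w$. An exact minimizer of
$E_m$ differs from $f_0$ only if $U_m\ge c$, which has probability at most $0.21$.

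With probability at least $0.63/2$, we have $U_m\ge\eta$ and the first $\zeta_j$
attaining $U_m$ has nonnegative validation mean. Then $U_n\ge m\eta/n$, so
\[
c-U_n\le w+\mu\eta/n\le2\mu\eta/n\le2\rout.
\]
On this event some $f_{j,1,c}$ is a $\rout$-minimizer of $E_n$. Let retraining
return such a model whenever one exists. We obtain
$W\ge(0.315-0.21)\,c/4\gtrsim\eta$.

\emph{The term involving $\sqrt{d\eps\rin}$.} If $\rin<1/n$, then $d\eps\le1$ and
$\sqrt{d\eps\rin}\le n^{-1/2}\lesssim W$. Otherwise Theorem~\ref{thm:in}(b) gives
\[
W\gtrsim\min\bigl\{\eps,\ \sqrt{d\eps\rin},\ Ld\rin\bigr\}.
\]
If $L^2d\rin\ge\eps$, the third entry is at least the second and can be dropped.
If $L\ge\sqrt d$, then
\[
\sqrt{d\eps\rin}\le Ld\rin+\eps/L\le Ld\rin+n^{-1/2}.
\]
Since $W\gtrsim n^{-1/2}$, the third entry can again be dropped. For the remaining
$L$, the third entry is smaller than the second, which gives the last statement of
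the theorem.
\end{proof}

\end{document}
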